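# Stateless Priority Scheduling up to the Dwell-time Bound for Networked Control Systems

Claude

*Autonomous unpublished manuscript*

***Abstract* —** Priority queuing is an attractive way to share a network among control loops, because each sensor ranks its own packet and the queue keeps no state. The classical stability guarantees for shared links, however, rely on timed schedules with long dwell times. We ask which timed schedules a stateless queue can replace, with ties resolved arbitrarily. For loops specified by an open-loop growth rate and a closed-loop decay rate, each in its own norm, we show that a quotient of powers of the two norms is a stabilizing priority whenever any scheduler can guarantee stability. Quadratic priorities can fail for planar linear loops of arbitrarily small load, even if all packets but one are delivered. We also replace a class of almost surely stable Markov schedules by priorities, and give three linear loops that round robin stabilizes but no homogeneous priorities do. In synchronous feed-forward networks, homogeneous priorities attain the per-link load bound for all loops and capacities if and only if routes never split.

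***Index terms* —** networked control systems; scheduling; switched systems; admission control

## I. Introduction

In a networked control system (NCS), several feedback loops often share a link that can carry only $q$ of their $N$ packets per sampling period. Each loop then switches between a closed-loop and an open-loop mode. Serving a loop often enough does not by itself ensure stability, because frequent switching can amplify its state.

Static schedulers deal with this by switching rarely. In [2], periodic schedules are derived from one Lyapunov function per loop. In [3], [4], [5], each mode has its own Lyapunov function, and long dwell times absorb the jumps between the two. This leads to a simple admission test. A loop that grows at rate $a$ and decays at rate $b$ has load $a/(a+b)$, and the loads must add up to less than $q$. We call this the *dwell-time bound*. Random schedules with mean square guarantees are designed in [6].

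Dynamic schedulers react to the current state. The Try-Once-Discard protocol [7] serves the largest network-induced error, and error-based priorities are developed further in [8], [9]. The policies in [10] keep a selected plant connected until an interrupt occurs, so they have memory. Closest to our work, Carabelli, Blind, Dürr and Rothermel [1] let each sensor compute a priority from the state of its own loop, and let a stateless queue forward the best $q$ packets. Their priority is the *difference* of two quadratic Lyapunov functions, obtained from Lyapunov–Metzler inequalities [11].

Such a queue may change its selection in every period and has no means to enforce a dwell time. It is therefore natural to ask whether it needs more bandwidth for stability than a timed schedule. To our knowledge, this question has not been studied. We obtain the following answers.

- A *quotient* of powers of the two Lyapunov functions attains the dwell-time bound. This is optimal among all schedulers for loops specified by their two rates (Thm. 1).
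- For linear loops, the mean square condition behind [1] can be relaxed to an almost sure one (Thm. 2).
- Quadratic priorities guarantee no positive fraction of the dwell-time bound (Thm. 3), and homogeneous priorities cannot always replace round robin (Thm. 4).
- Repeating the queue at every hop, as suggested in [1], loses nothing if routes only merge. For any other feed-forward routes, homogeneous priorities fall short of the per-link load bound for some loops and capacities (Thm. 5).

We build on the passage from min-switching to local priorities in [1], the max-weight argument of [12], and the link between almost sure stability and small moments [13]. The waste caused by packets that are dropped downstream, and the special role of merging routes, are known from flow-level models of data networks [14].

Secs. II and III introduce the model and the problem. We derive the two schedulers in Secs. IV and V, and their limits in Sec. VI. Sec. VII treats multi-hop networks, Sec. VIII gives examples, and Sec. IX concludes.

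## II. System Model

### A. Control System Model

Loop $i\in\{1,\dots,N\}$ has state $x^i_k\in\mathbb R^{n_i}$, which includes any controller state. The lumped state of all loops is $\eta_k$. We write $\theta^i_k=1$ if the loop is served in period $k$, and $\theta^i_k=0$ otherwise. A *linear loop* obeys

$$x^i_{k+1}=A^i_{\theta^i_k}x^i_k, \tag{1}$$

where $A^i_1$ is Schur-stable. This covers the predictive controllers of [1], with or without modelling errors, and actuators that hold or zero their input after a drop. With zero input, every such pair $(A_0,A_1)$ arises from the plant $(A_0,I)$ and the gain $A_0-A_1$.

More generally, a *rate-bounded loop* is specified by two norms $V^i_0,V^i_1$ and rates $a_i\ge0$, $b_i>0$. Its successor state $x^+$ may be any vector with

$$V^i_0(x^+)\le e^{a_i}V^i_0(x)\ \text{ if }\theta=0,\qquad V^i_1(x^+)\le e^{-b_i}V^i_1(x)\ \text{ if }\theta=1. \tag{2}$$

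The dynamics may thus be nonlinear, time-varying or uncertain. The *load* of the loop is $\gamma_i=a_i/(a_i+b_i)$.

A linear loop satisfies (2) whenever $e^{a_i}>\rho(A^i_0)$ and $e^{-b_i}>\rho(A^i_1)$, where $\rho$ is the spectral radius. The norms are given by the Lyapunov equations of $e^{-a_i}A^i_0$ and $e^{b_i}A^i_1$. For diagonalizable matrices, equality with the spectral radii is also allowed.

### B. Priority Scheduler Model

Sensor $i$ attaches a priority $v^i(x^i_k)\in\mathbb R$ to its packet. The queue serves the $q$ loops with the largest priorities, where $1\le q<N$. (The sign is reversed in [1].)

Priorities are *stabilizing* if the origin is globally asymptotically stable for every resolution of ties. They are *exponentially stabilizing* if all trajectories satisfy $\|\eta_k\|\le C\xi^k\|\eta_0\|$ for some $C$ and $\xi<1$. They are *homogeneous* if there is a common degree $d>0$ with $v^i(sx)=s^dv^i(x)$ for all $s\ge0$. The priorities of [1] and all those designed below are homogeneous.

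We will use one property of the queue repeatedly. If $\theta$ indicates the $q$ largest of the numbers $w_1,\dots,w_N$, then

$$\sum_i\theta^iw_i\ \ge\ \sum_i r_iw_i\quad\text{for all } r\in[0,1]^N \text{ with } \sum_i r_i=q. \tag{3}$$

For nonnegative $w_i$, the same holds with $\sum_i r_i\le q$.

## III. Problem Statement

Among the dynamics allowed by (2) are $x^+=e^{a_i}x$ for $\theta=0$ and $x^+=e^{-b_i}x$ for $\theta=1$. For these dynamics and nonzero initial states, the quantity $\sum_i\ln\|x^i\|/(a_i+b_i)$ changes by at least $\sum_i\gamma_i-q$ in every period. Hence no scheduler, even one with memory and access to all states, can guarantee convergence unless

$$\sum_{i=1}^N\gamma_i<q. \tag{4}$$

Conversely, under (4) a sufficiently slow periodic schedule is stabilizing, cf. [3], [4], [5]. Its dwell times grow with the mismatch between $V^i_0$ and $V^i_1$.

Our first goal is to attain (4) with priorities alone. We then want to know which other schedules, and which networks, allow such a replacement.

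## IV. Scheduler for Rate-bounded Loops

Fix a number $M>\max_i a_i$, common to all loops, and define

$$v^i(x)=\frac{V^i_0(x)^{1+\kappa_i}}{V^i_1(x)^{\kappa_i}},\qquad \kappa_i=\frac{M-a_i}{a_i+b_i}>0, \tag{5}$$

with $v^i(0)=0$. We assign to loop $i$ the share $r_i=\gamma_i(1+b_i/M)$. Direct calculation gives

$$(1+\kappa_i)a_i=Mr_i,\qquad \kappa_ib_i=M(1-r_i), \tag{6}$$

so that $0\le r_i<1$. We admit the loops if

$$\sum_{i=1}^N\gamma_i\Bigl(1+\frac{b_i}{M}\Bigr)<q. \tag{7}$$

To prove stability, we write a small power of the priority as a difference of two functions. Consider one loop and omit its index. For $\varepsilon\in(0,1]$, which appears only in the analysis, let

$$F_0=(1+\kappa)V_0^\varepsilon,\qquad F_1=F_0-v^\varepsilon .$$

Since $V_0^{1+\kappa}=vV_1^\kappa$, the weighted inequality of arithmetic and geometric means gives $(1+\kappa)V_0^\varepsilon\le v^\varepsilon+\kappa V_1^\varepsilon$, that is,

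$$F_1\le\kappa V_1^\varepsilon. \tag{8}$$

For $x\ne0$, put $h=\ln\bigl(V_0(x)/V_1(x)\bigr)$. This quantity is bounded because the two norms are equivalent, and

$$V_0(x)=v(x)e^{-\kappa h},\qquad V_1(x)=v(x)e^{-(1+\kappa)h}.$$

If the packet is dropped, (2) yields

$$F_0(x^+)-F_0(x)\le v(x)^\varepsilon(1+\kappa)e^{-\varepsilon\kappa h}(e^{\varepsilon a}-1)=v(x)^\varepsilon\bigl[\varepsilon(1+\kappa)a+O(\varepsilon^2)\bigr].$$

If it is served, (8) and (2) yield

$$\begin{aligned}F_1(x^+)-F_1(x)&\le v(x)^\varepsilon\Bigl[\kappa e^{-\varepsilon(b+(1+\kappa)h)}-(1+\kappa)e^{-\varepsilon\kappa h}+1\Bigr]\\&=v(x)^\varepsilon\bigl[-\varepsilon\kappa b+O(\varepsilon^2)\bigr].\end{aligned}$$

The first-order terms in $h$ cancel in the last step, which is why the mismatch between the norms costs no bandwidth. Both remainders are uniform in $x$. By (6), there is thus a constant $c$, independent of $\varepsilon$, such that for all loops and both modes

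$$F^i_\theta(x^+)-F^i_\theta(x)\le\bigl[\varepsilon M(r_i-\theta)+c\varepsilon^2\bigr]v^i(x)^\varepsilon. \tag{9}$$

This also holds for $x=0$, where $x^+=0$.

Next, we combine the loops. With $S$ ranging over the $q$-subsets of $\{1,\dots,N\}$, let

$$W(\eta)=\min_S\Bigl(\sum_{i\in S}F^i_1(x^i)+\sum_{i\notin S}F^i_0(x^i)\Bigr). \tag{10}$$

Because $F^i_0-F^i_1=(v^i)^\varepsilon$, the set served at $\eta_k$ attains this minimum. Using the same set to bound $W(\eta_{k+1})$, we obtain from (9)

$$W(\eta_{k+1})-W(\eta_k)\le\sum_i\bigl[\varepsilon M(r_i-\theta^i_k)+c\varepsilon^2\bigr]v^i(x^i_k)^\varepsilon .$$

By (7), there is $\zeta>0$ with $r_i+\zeta\le1$ and $\sum_i(r_i+\zeta)\le q$. Applying (3) to the shares $r_i+\zeta$ gives

$$W(\eta_{k+1})-W(\eta_k)\le-\varepsilon(M\zeta-c\varepsilon)\sum_i v^i(x^i_k)^\varepsilon. \tag{11}$$

As $\varepsilon\to0$, the ratios $F^i_0/(v^i)^\varepsilon$ and $F^i_1/(v^i)^\varepsilon$ tend uniformly to $1+\kappa_i$ and $\kappa_i$. Fix $\varepsilon$ so small that both are at least $\kappa_i/2$ and $c\varepsilon<M\zeta$. Then $W(\eta)$, $\sum_i v^i(x^i)^\varepsilon$ and $\|\eta\|^\varepsilon$ lie within positive constant factors of each other, and (11) shows that $W$ decays geometrically. Together with Sec. III, we have proved our main result.

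**Theorem 1.** *For $N$ rate-bounded loops and $1\le q<N$, the following are equivalent.*

1. *Some scheduler makes all trajectories allowed by (2) converge to zero.*
2. *The loads satisfy $\sum_i\gamma_i<q$.*
3. *The priorities (5) are exponentially stabilizing for all sufficiently large $M$.*

*In the last statement, every $M>\max_i a_i$ that satisfies (7) may be used.* □

Note that (7) does not involve the norms. Once $M$ is fixed, each priority function depends only on its own loop, so a new loop is admitted without redesigning the others. For linear loops, the design consists of $2N$ Lyapunov equations and one scalar inequality.

The priorities (5) also approach the best guaranteed decay rate. Let $0\le\delta<\min_ib_i$ and $\sum_i(a_i+\delta)/(a_i+b_i)<q$. The scaled states $e^{\delta k}x^i_k$ have rates $a_i+\delta$ and $b_i-\delta$, and the parameter $M+\delta$ gives them the same exponents $\kappa_i$. For large $M$, Thm. 1 therefore yields $\|\eta_k\|\le Ce^{-\delta k}\|\eta_0\|$. The dynamics of Sec. III show that no scheduler guarantees a rate above the supremum of these $\delta$.

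Finally, $V^i_0$ and $v^i$ are globally Lipschitz, so $|W(\eta+\omega)-W(\eta)|\le L\|\omega\|^\varepsilon$ for some $L$. Under additive disturbances $\omega_k$, we therefore have $\|\eta_k\|\le C(\xi^k\|\eta_0\|+\sup_j\|\omega_j\|)$ with $\xi<1$.

## V. Scheduler for Markov-stable Loops

A particular linear loop may need less bandwidth than its two rates suggest. The inequalities of [1] can exploit this, and we now give a condition that contains theirs.

Associate with loop $i$ a Markov chain on $\{0,1\}$ that moves to $1$ with probability $m_i$ from state $1$ and with probability $p_i$ from state $0$. We require

$$\sum_{i\in S}m_i+\sum_{i\notin S}p_i=q\quad\text{for all $q$-subsets } S. \tag{12}$$

Summing [1, (29)–(30)] over $i$ shows that the parameters used there satisfy (12). Exchanging one element of $S$ shows that (12) holds exactly if $m_i-p_i=\lambda$ is independent of $i$ and $\sum_ip_i=q(1-\lambda)$.

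Let $\Phi^i_k=A^i_{\theta_{k-1}}\cdots A^i_{\theta_0}$, with $\Phi^i_0=I$, be the product along this chain. Write $\mathbb E_\theta$ for the expectation given $\theta_0=\theta$. We assume that for some horizon $T_i\ge1$

$$\mathbb E_\theta\ln\|\Phi^i_{T_i}\|<0,\qquad\theta=0,1, \tag{13}$$

where the value $-\infty$ is allowed. For an irreducible chain, this says that the top Lyapunov exponent is negative. The inequalities [1, (25)–(26)] give $\mathbb E_\theta\|\Phi^i_T\|^2\to0$, so they imply (13) by Jensen's inequality.

The variable $Y=\|\Phi^i_{T_i}\|$ takes finitely many values. If it vanishes with positive probability, then $\mathbb E_\theta Y^\varepsilon$ has a limit below $1$ as $\varepsilon\to0$. Otherwise, $\mathbb E_\theta Y^\varepsilon=1+\varepsilon\,\mathbb E_\theta\ln Y+O(\varepsilon^2)$. We can therefore fix $\varepsilon,\zeta>0$ with $\mathbb E_\theta Y^\varepsilon\le1-\zeta$ for all $i$ and $\theta$. Now define

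$$F^i_\theta(x)=\sum_{k=0}^{T_i-1}\mathbb E_\theta\|\Phi^i_kx\|^\varepsilon,\qquad v^i=F^i_0-F^i_1. \tag{14}$$

Put $r_i=m_i$ if $\theta=1$ and $r_i=p_i$ if $\theta=0$. The Markov property gives

$$(F^i_0-r_iv^i)(A^i_\theta x)=\sum_{k=1}^{T_i}\mathbb E_\theta\|\Phi^i_kx\|^\varepsilon\le F^i_\theta(x)-\zeta\|x\|^\varepsilon .$$

Define $W$ by (10) with these functions, and choose $r_i$ according to the mode $\theta^i_k$ selected by the queue. Then $\sum_ir_i=q$ by (12). Applying (3) at time $k+1$, and using that the set served at time $k$ attains $W(\eta_k)$, we get

$$W(\eta_{k+1})\le\sum_i(F^i_0-r_iv^i)(x^i_{k+1})\le W(\eta_k)-\zeta\sum_i\|x^i_k\|^\varepsilon .$$

Since $\|x\|^\varepsilon\le F^i_\theta(x)\le C\|x\|^\varepsilon$, the function $W$ again decays geometrically.

**Theorem 2.** *Let $N$ linear loops and probabilities $m_i,p_i\in[0,1]$ satisfy (12) and (13). Then the priorities (14) are exponentially stabilizing for all sufficiently small $\varepsilon>0$.* □

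## VI. Limits of Priority Scheduling

### A. Quadratic Priorities

One might hope to attain (4) by a better choice of the quadratic forms in [1]. To rule this out, consider $N$ copies of the loop

$$A_0=\begin{bmatrix}4&0\\0&-2\end{bmatrix},\qquad A_1=uw^\top,\qquad u=\begin{bmatrix}1\\1\end{bmatrix},\quad w=\begin{bmatrix}G+\beta\\-G\end{bmatrix}, \tag{15}$$

with $0<\beta<1$ and $G\ge2$. Since $\rho(A_1)=w^\top u=\beta$, the load is $\ln4/\ln(4/\beta)$. It does not depend on $G$ and tends to zero with $\beta$.

Suppose that arbitrary, possibly indefinite, forms $v^i(x)=c^i_1x_1^2+c^i_2x_2^2+c^i_3x_1x_2$ are stabilizing. Then $c^i_1,c^i_2>0$. Otherwise, we could start loop $i$ on the corresponding axis and all other loops at the origin. With ties resolved against it, loop $i$ would never be served and would diverge.

Let $U^i(x)=c^i_1x_1^2+c^i_2x_2^2+|c^i_3x_1x_2|$. Then $v^i\le U^i$ and $4U^i(x)\le U^i(A_0x)\le16U^i(x)$. As $A_0$ reverses the sign of $x_1x_2$,

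$$v^i=U^i\ \text{ at one or both of the points } x \text{ and } A_0x. \tag{16}$$

Start all loops at $u$. Every state is then a positive multiple of some $A_0^ju$, because $w^\top u=\beta$ and

$$w^\top A_0^ju=G\bigl(4^j-(-2)^j\bigr)+\beta4^j\ge G4^j/2\quad\text{for } j\ge1 .$$

We also have $U^i(A_0^ju)\le16^jU^i(u)$. Hence a service that directly follows a drop multiplies $U^i$ by at least $G^2/4$, and any other service multiplies it by $\beta^2$. In particular, every step multiplies $U^i$ by at least $\beta^2$.

Divide time into maximal intervals on which the served set is constant. All of them are finite, since a loop that is never served again diverges. Consider such an interval $k,\dots,k+n-1$ other than the first, and let $Z=\prod_iU^i(x^i)$ and $z=\min_iU^i(x^i)$. At least one loop is newly served at time $k$, so

$$Z_{k+n}\ge\tfrac14G^2\beta^{2Nn}Z_k. \tag{17}$$

We claim that also

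$$z_{k+n}\ge\beta^44^{n-2}z_k. \tag{18}$$

For $n=1$, this follows from $z_{k+1}\ge\beta^2z_k$. For $n\ge2$, each unserved loop $j$ ends with $U^j\ge4^nz_k$. By (16), such a loop has $v^j=U^j\ge4^{n-2}z_k$ at time $k+n-2$ or $k+n-1$. At that time, every served loop $i$ has $U^i\ge v^i\ge v^j$, and at most two steps remain. This proves (18).

Thus short intervals increase $Z$, and long intervals increase $z$. Choose $s>0$ with $4^s\beta^{2N}\ge1$, and then $G$ with $\frac14G^2(\beta^4/16)^s\ge2$. These choices do not depend on the priorities. By (17) and (18), $Zz^s$ at least doubles over every interval after the first, which contradicts stability.

**Theorem 3.** *For every $N\ge2$ and $\gamma>0$, there are $N$ identical planar linear loops with total load below $\gamma$ that admit no stabilizing quadratic priorities for any $q\in\{1,\dots,N-1\}$.* □

For $\gamma\le1$, the priorities (5) stabilize the same loops with $q=1$.

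### B. Round Robin

For two loops, round robin is the Markov schedule $m_i=0$, $p_i=1$, so Thm. 2 replaces it whenever it is stabilizing. We now show that this fails for $N=3$ and $q=1$.

Each loop is built from an automaton whose states are the basis vectors of its state space. The matrix $A_\theta$ maps a state to its successor under $\theta$, multiplied by $G=2^{72}$ if the transition is a *fault* and by $1/2$ otherwise. A state consists of a clock $c$, which counts modulo $4$, and a label $t$, which evolves as follows.

| label $t$ | dropped | served |
|---|---|---|
| $0$ | $0$ (fault) | $2$ |
| $1$ | $0$ | $*$ (fault) |
| $2$ | $1$ | $*$ (fault) |
| $*$ | $1$ | $*$ |

At clock value $c=0$ only, two labels are merged into one state, which keeps their two fault-free transitions. Loop 1 merges the labels $0$ and $2$. Loops 2 and 3 merge the labels $0$ and $1$. Each loop thus has dimension 15.

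Under permanent service, a loop reaches $*$ within three steps and stays there, so $\rho(A_1)=1/2$. Under round robin, it has label $2$ or $*$ after its first service and never faults again. Round robin is therefore exponentially stabilizing.

Now take any homogeneous priorities, resolve ties by index, and start all loops at basis vectors with $c=1$. Call three consecutive steps with $c=1,2,3$ a *block*. Three drops in a block always cause a fault, so a fault-free block serves each loop exactly once. Number its steps $0,1,2$. By the table, the loop served in step $j$ ends with label $j$, and a loop that begins with label $j\ne*$ is served in step $j$.

Suppose that six consecutive blocks and the five steps between them are fault-free. Then the labels before and after each of these five steps are a permutation of $0,1,2$, and the blocks between the steps preserve them. (At $c=0$, we refer to the label before merging.) There are three cases for such a step.

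- **$t_1=2$.** All loops are in their merged states. Serving loop 1 would give both others the label $0$. So some loop $j\neq1$ is served and outranks loop 1. Afterwards, $(t_1,t_j)=(1,2)$.
- **$t_1=1$.** Only the loop with label $0$ can be served without a fault. The labels $1$ and $2$ become $0$ and $1$.
- **$t_1=0$.** Serving the loop with label $2$ is a fault. Serving the loop with label $1$ would give both others the label $1$. So loop 1 is served and outranks both. Afterwards, $t_1=2$.

Three consecutive steps among the five run through these cases in the order listed. In the first, $j$ outranks loop 1. Eight periods later, $j$ has label $1$ and loop 1 outranks $j$. On both occasions the two loops are in their merged states, and in between both states were multiplied by $2^{-8}$. This contradicts homogeneity.

Consequently, every 24 periods starting at $c=1$ contain a fault. Over these periods, the product of the three state norms grows by a factor of at least $2^{-71}G=2$.

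**Theorem 4.** *For $q=1$, there are three linear loops that round robin stabilizes exponentially, but that admit no stabilizing homogeneous priorities.* □

For these loops, the centralized inequalities [1, (13)] are feasible with a cyclic permutation matrix $\Pi$ and the periodic Lyapunov matrices of round robin. Splitting that scheduler into homogeneous local priorities can therefore cost stability, and not only performance.

## VII. Scheduler for Multi-hop Networks

Now let each loop send its packets along a route of several links. We assume a feed-forward network, i.e., the links are numbered so that all routes visit them in increasing order. In each period, link $l$ forwards the $q_l\ge1$ highest-ranked packets that reach it, or all of them if fewer arrive. All links resolve ties by the same ranking. A loop is served if its packet passes its whole route.

If $I_l$ is the set of loops that use link $l$, the argument of Sec. III gives the bound

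$$\sum_{i\in I_l}\gamma_i<q_l\quad\text{for all links } l. \tag{19}$$

We say that the routes *only merge* if any two routes that share a link coincide from that link on.

### A. Merging Routes

If routes only merge, any two sets $I_l$ are nested or disjoint. Call $S$ *feasible* if $|S\cap I_l|\le q_l$ for all $l$. We use two standard facts about such laminar families [15]. First, the feasible sets form a matroid, so the greedy algorithm finds a feasible set of maximum weight for nonnegative weights. Second, their indicator vectors have the convex hull $\{r\in[0,1]^N:\sum_{i\in I_l}r_i\le q_l\ \forall l\}$.

The network computes the greedy set. Indeed, the delivered set is feasible. If packet $i$ is dropped, let $l$ be the last link on its route that forwards $q_l$ packets ranked above $i$. These packets follow the rest of the route of $i$. None of them is dropped later, since this would contradict the choice of $l$. So $i$ cannot be added to the delivered packets ranked above it, and the claim follows by induction along the ranking.

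The served set thus maximizes $\sum_{i\in S}v^i(x^i)^\varepsilon$ over the feasible sets, and (3) holds for these weights and all $r$ in the above hull. The proof of Sec. IV now applies with $S$ in (10) ranging over the feasible sets, provided that $\sum_{i\in I_l}r_i<q_l$ for all $l$. Under (19), this holds for large $M$.

### B. Splitting Routes

Otherwise, two routes share a link $l$, and only the first of them contains some later link $l'$. Set $q_l=2$, $q_{l'}=1$, and all other capacities to $4$. Place loops 1 and 2 on the first route, and loops 3 and 4 on the second. All loops are scalar, with $(A_0,A_1)=(4,\frac1{16})$ for loops 1, 2 and 4, and $(16,\frac14)$ for loop 3. The loads are $\frac13,\frac13,\frac23,\frac13$ and satisfy (19).

As in Sec. VI-A, stabilizing homogeneous priorities of degree $d$ must be positive on positive states. We may therefore prescribe their initial logarithms to base $2^d$, and obtain the orbit

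$$(2,1,0,0)\to(-2,3,4,2)\to(0,-1,2,4)\to(2,1,0,0).$$

The served sets are $\{1\}$, $\{2,3\}$ and $\{3,4\}$. In the first step, packet 2 occupies link $l$ and is then dropped at $l'$. The orbit is periodic, so the priorities are not stabilizing.

### C. Crossing Routes

The loss can even be total. Take two links of capacity one. Loop 1 uses the first link, loop 3 uses the second, and loop 2 uses both. Loops 1 and 2 are scalar with $(A_0,A_1)=(2,\beta)$, where $\beta=2^{-s}$ and $s>0$. Loop 3 has

$$A_0=\begin{bmatrix}2&2\\0&0\end{bmatrix},\qquad A_1=\begin{bmatrix}0&0\\G&\beta\end{bmatrix},\qquad 2G\ge(2\beta)^{-s}.$$

All three loads equal $1/(1+s)$.

Stabilizing homogeneous priorities of loops 1 and 2 are again positive on positive states. Let $g=\ln(v^2/v^1)$ and $\Delta=d\ln(2/\beta)$. Start with positive $x^1,x^2$ such that $g=\Delta/2$, and with $x^3=[0,1]^\top$. Then packet 2 passes the first link, and there are two cases.

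- It is dropped at the second link. Then $g$ is unchanged, $x^2$ doubles, and $x^3$ is multiplied by $\beta$.
- It is delivered. Then $g$ becomes $-\Delta/2$, so the next period serves loops 1 and 3 and restores $g$. Over the two periods, $x^2$ is multiplied by $2\beta$ and $x^3$ by $2G$.

In both cases, the initial situation recurs up to scaling, and $|x^2|^s\|x^3\|$ has not decreased. The state therefore does not converge to zero. We collect the results of this section.

**Theorem 5.** *Consider a synchronous feed-forward network with a priority queue at every link.*

1. *If the routes only merge, then for all capacities and all rate-bounded loops satisfying (19), the priorities (5) are exponentially stabilizing for large $M$.*
2. *Otherwise, there are capacities and four scalar linear loops on these routes that satisfy (19) but admit no stabilizing homogeneous priorities.*
3. *On the two-link network of Sec. VII-C, there are three linear loops of arbitrarily small load that admit no stabilizing homogeneous priorities.* □

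## VIII. Evaluation

We illustrate the two schedulers with analytical examples.

### A. Quotient Priorities

Take three copies of (15) with $\beta=1/64$, and let $q=1$. The norms $V_0(x)=\|x\|_\infty$ and $V_1(x)=\max\{\|x\|_\infty,|w^\top x|/\beta\}$ satisfy (2) with $a=\ln4$ and $b=3a$. For $M=13a$, the left side of (7) is $12/13$. Hence $v=V_0^4/V_1^3$ is stabilizing for every $G$, whereas all quadratic priorities fail for large $G$.

On the trajectories of Sec. VI-A, the ratio $V_0/V_1$ equals $1$ after a service and is at most $2\beta/G$ after a drop. A displaced loop thus lowers its own priority by an amount that reflects the cost of resuming service. The direction of the state supplies the hysteresis that the queue lacks.

### B. Predictive Controllers

For the loops of [1] with plant $(A,B)$, gain $K$ and an exact model, the prediction error $\tilde x=x-\hat x$ gives

$$x^+=(A-BK)x+BK\tilde x,\qquad \tilde x^+=(1-\theta)A\tilde x .$$

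The inequality [1, (26)] requires $(1-p_i)\rho(A^i)^2<1$, and (12) requires $\sum_{i\notin S}p_i\le q$. For $q=1$, that test therefore rejects any three plants with $\rho(A^i)\ge\sqrt2$.

By contrast, Thm. 2 admits every set of such loops. With $m_i=p_i=q/N$, the time $\tau$ of the first service has finite mean, and the error vanishes after that service. Hence $\ln\|\Phi_T\|\le c(1+\tau)-c'T$ for constants $c,c'>0$, which gives (13) for large $T$. This reflects that one packet per loop suffices under an exact model. Modelling errors destroy this property in general, but Thm. 1 still applies if the loads satisfy (4).

## IX. Summary and Discussion

We have shown that a stateless priority queue attains the dwell-time bound on a single link and on merging routes, and that it can replace the almost surely stable Markov schedules satisfying (12). Quadratic priorities do not suffice for the dwell-time bound. Homogeneous priorities cannot always replace round robin, nor attain the load bound on routes that split.

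Several restrictions should be kept in mind. The optimality in Thm. 1 refers to the class (2), and we have not characterized the individual sets of linear loops that admit stabilizing priorities. Our designs address stability and decay rates and, unlike [1], do not minimize a bound on the LQR cost. The counterexamples use general two-mode loops rather than exact predictors, and most of them have very large transient gains. They do not exclude priorities that are non-homogeneous or use memory.

Like [1], we assume synchronous sampling and that each sensor knows the state of its own loop. For actuators that zero their input, this is only the plant state, so no acknowledgments are needed. Whether the dwell-time bound can be attained for dynamic controllers from the plant state alone is a question for future work.
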